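# Sobolev regularity of kernels on the product of spheres: Spectral criteria for $1<p<\infty$ and Muckenhoupt weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Sobolev regularity of an isotropic kernel on a product of spheres is known to be equivalent to a summability condition on its Gegenbauer coefficients, when each derivative is measured in $L^2$ with one particular weight. We extend this equivalence to $1<p<\infty$ and to general weights, for any number of spheres and coefficients of arbitrary sign. The weighted $L^p$ norm of a derivative is equivalent to that of an explicit area integral of a power series built from the coefficients, if and only if the weight satisfies Muckenhoupt's condition on rectangles. For Jacobi weights in a sharp range, the criterion says that a rescaled fractional difference of the coefficients is the Fourier sequence of an $L^p$ function. For signed coefficients, a norm equivalence involving only their moduli exists in the previously known case alone. For $p=2$ and sufficiently small Jacobi exponents, we deduce an energy formula for covariance kernels and an equivalent condition on Gaussian sample paths.

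**MSC2020 subject classifications:** Primary 60G60, 42C10; secondary 42B25, 46E35.

**Keywords and phrases:** Area integral, covariance kernel, generating function, mixed smoothness, Muckenhoupt weight, Sobolev regularity.

## 1. Introduction

The purpose of this paper is to read the Sobolev regularity of an isotropic kernel on a product of spheres from its spectrum, in norms for which Parseval's identity is unavailable.

Products of spheres index data that depend on a position on the globe, a direction or a season. Covariance models for such data are often specified through their Gegenbauer coefficients, so smoothness has to be inferred from that sequence. Lang and Schwab (2015) did this on the sphere, and Cleanthous et al. (2020) on compact two-point homogeneous spaces. For two spheres, Alegría et al. (2024, Theorem 3.3) characterized classical, anisotropic and mixed Sobolev regularity by weighted square summability. Alegría et al. (2026) then characterized the $L^2$ Sobolev regularity of the field itself.

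The theorem of Alegría et al. (2024) measures each derivative in $L^2$, with the weight that keeps the differentiated polynomials orthogonal. It does not describe other exponents, the ordinary unweighted Sobolev spaces of the square, or weights that couple the two distances.

Harmonic analysis offers several related tools. The transplantation theorem of Askey and Wainger (1966) compares a Gegenbauer series of dimension $D$ with a trigonometric series. For the measure $(\sin\theta)^{\delta-1}d\theta$ it applies when
$$\frac{D-1}{2}<\frac{\delta}{p}<\frac{D+1}{2}. \tag{1.1}$$
Muckenhoupt (1986) and Ciaurri et al. (2007) allow more weights between two Jacobi systems, in the former case also under moment conditions. For a Jacobi weight one may also re-expand in a better adapted Gegenbauer system before transplanting, at the price of infinite sums of connection coefficients. Fractional differences occur in the Parseval-type formulas of Gasper and Trebels (1979), and Garrigós and Seeger (2008) compare frequency-localized Hankel and Fourier transforms outside the transplantation range.

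Littlewood–Paley theory covers every $1<p<\infty$ (Muckenhoupt and Stein, 1965; Nowak and Sjögren, 2012; Ivanov et al., 2012), but its square functions are themselves made of Gegenbauer series. We work instead with an ordinary power series. Szegő (1954) and Nehari (1956) related the singularities of a Legendre series to those of the power series with the same coefficients, and our main theorem is a quantitative relative of that principle. As in Nowak and Sjögren (2012), the proof uses vector-valued singular integrals. The additional ingredient is that the Poisson kernel, continued to complex radii and suitably damped, is a non-degenerate Calderón–Zygmund kernel.

Our *contributions*, all for $1<p<\infty$, are the following.

(a) We characterize weighted $L^p$ regularity through the *generating function* of the spectrum, and determine exactly the weights for which this norm equivalence holds (Theorem 3.4). The weights need not be products.

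(b) For *Jacobi weights* we give a criterion involving finite sums of coefficients and an unweighted trigonometric series (Theorem 3.5). Its exact range is $0<\delta/p<D$, to be compared with (1.1). Theorem 3.3 of Alegría et al. (2024) corresponds to $p=2$, $\delta=D$.

(c) For signed coefficients, we show that their setting is the only one in which the *moduli* of the coefficients determine the norm up to constants (Proposition 3.7).

(d) For *covariance kernels* and $p=2$, we obtain an energy formula when $\delta\le D$, and an equivalent condition on Gaussian sample paths when $\delta<D-1$ (Theorem 4.1).

Section 2 fixes the setting. Section 3 contains (a)–(c), and Section 4 contains (d). Section 5 discusses the limits of the results. All proofs are in the Appendix.

*Notation:* Bold letters are vectors of length $r$, and operations on them are coordinatewise. We put $\langle\mathbf k\rangle^{\mathbf a}=\prod_i(k_i+1)^{a_i}$, $\langle\mathbf k\rangle=\prod_i(k_i+1)$ and $p'=p/(p-1)$. Positive constants $c$, and those implicit in the two-sided estimate $\sim$, may depend on $p$, the dimensions, the orders and the weight, but not on the function.

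## 2. Isotropic random fields on the product of spheres

Let $\mathbf d\in\mathbb N^r$ and $\mathbb T^{\mathbf d}=\mathbb S^{d_1}\times\dots\times\mathbb S^{d_r}$. Put $C_{\mathbf k}(\mathbf t)=\prod_iC_{k_i}^{(d_i-1)/2}(t_i)$, where $C_k^0$ is the Chebyshev polynomial.

A centred random field $Z$ on $\mathbb T^{\mathbf d}$ is *isotropic* if its covariance is a continuous function $K$ of the $r$ inner products. By Schoenberg's theorem for products (see Guella et al., 2016),
$$K=\sum_{\mathbf k\in\mathbb N_0^r}b_{\mathbf k}C_{\mathbf k},\qquad b_{\mathbf k}\ge0,\qquad\sum_{\mathbf k}b_{\mathbf k}C_{\mathbf k}(\mathbf 1)<\infty. \tag{2.1}$$

For $\boldsymbol\delta\in(0,\infty)^r$, let $\mu_{\boldsymbol\delta}$ be the probability measure on $[-1,1]^r$ with density proportional to
$$w_{\boldsymbol\delta}(\mathbf t)=\prod_i(1-t_i^2)^{\delta_i/2-1}.$$
We identify $[-1,1]^r$ with $[0,\pi]^r$ through $t_i=\cos\theta_i$. In the angles, the density is proportional to $\prod_i(\sin\theta_i)^{\delta_i-1}$.

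The *spectrum* of a real function $u\in L^1(\mu_{\mathbf d})$ is the sequence
$$u_{\mathbf k}=\int uC_{\mathbf k}\,d\mu_{\mathbf d}\Big/\int C_{\mathbf k}^2\,d\mu_{\mathbf d}.$$
It grows at most polynomially, and it equals $b_{\mathbf k}$ when $u=K$.

## 3. Regularity with general exponents and weights

Throughout, $1<p<\infty$, $\mathbf n\in\mathbb N_0^r$ and $\mathbf D:=\mathbf d+2\mathbf n$.

### 3.1. Weighted Sobolev spaces

A *weight* is an almost everywhere positive function $v\in L^1(\mu_{\mathbf D})$. It belongs to the Muckenhoupt class $A_p(\mu_{\mathbf D})$ if
$$\sup_R\left(\frac1{\mu_{\mathbf D}(R)}\int_Rv\,d\mu_{\mathbf D}\right)\left(\frac1{\mu_{\mathbf D}(R)}\int_Rv^{1-p'}d\mu_{\mathbf D}\right)^{p-1}<\infty, \tag{3.1}$$
where $R$ runs over products of intervals. Derivatives are distributions on $(-1,1)^r$. The norm of a distribution that does not belong to the space in question is $+\infty$.

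**Definition 3.1.** Let $\mathcal A\subset\mathbb N_0^r$ be a finite set containing $\mathbf 0$, and let a weight $v_{\mathbf n}$ be given for each $\mathbf n\in\mathcal A$. The space $W_p^{\mathcal A}(v)$ consists of all $u\in L^1(\mu_{\mathbf d})$ with
$$\|u\|_{W_p^{\mathcal A}(v)}:=\sum_{\mathbf n\in\mathcal A}\|\partial^{\mathbf n}u\|_{L^p(v_{\mathbf n}\mu_{\mathbf d+2\mathbf n})}<\infty.$$

The spaces $W^N$, $DW^{(n,m)}$ and $W^{(n,m)}$ of Alegría et al. (2024) have $r=p=2$ and $v_{\mathbf n}=1$. Their index sets are, respectively, $\{\mathbf 0\}\cup\{\mathbf n:n_1+n_2=N\}$, $\{0,n\}\times\{0,m\}$ and $\{\mathbf 0,(n,0),(0,m)\}$.

### 3.2. Functionals of the spectrum

The *differentiated spectrum* $x=x^{(\mathbf n)}$ of $u$ is
$$x_{\mathbf k}:=u_{\mathbf k+\mathbf n}\,(\partial^{\mathbf n}C_{\mathbf k+\mathbf n})(\mathbf 1),\qquad\mathbf k\in\mathbb N_0^r. \tag{3.2}$$
The factor in (3.2) is explicit. In one variable,
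$$C_k^{(n)}(1)=C_k(1)\prod_{m=0}^{n-1}\frac{(k-m)(k+m+d-1)}{d+2m},\qquad C_k(1)\sim(k+1)^{\max(d-2,0)}. \tag{3.3}$$

Let $\mathbb D$ be the open unit disc and $dA$ Lebesgue measure on $\mathbb D^r$. Define the approach regions
$$\Gamma_\theta=\{z\in\mathbb D:|z-e^{i\theta}|<2(1-|z|)\},\qquad\Gamma(\boldsymbol\theta)=\prod_i(\Gamma_{\theta_i}\cup\Gamma_{-\theta_i}).$$

**Definition 3.2.** The *generating function* and the *area function* of a sequence $x$ of polynomial growth are
$$F_x(\mathbf z)=\sum_{\mathbf k}\langle\mathbf k\rangle x_{\mathbf k}\mathbf z^{\mathbf k},\qquad Sx(\boldsymbol\theta)=\left(\int_{\Gamma(\boldsymbol\theta)}|F_x(\mathbf z)|^2\prod_i\Big(\frac{1-|z_i|}{|1-z_i^2|}\Big)^{D_i-1}dA\right)^{1/2}.$$
We write $S_{\mathbf D}$ when $\mathbf D$ varies.

**Definition 3.3.** For $\boldsymbol\sigma\in\mathbb R^r$, set
$$(T_{\boldsymbol\sigma}x)_{\mathbf k}=\langle\mathbf k\rangle^{-(\mathbf D+\mathbf 1)/2}\sum_{\mathbf 0\le2\mathbf l\le\mathbf k}\ \prod_i(-1)^{l_i}\binom{\sigma_i}{l_i}\ \langle\mathbf k-2\mathbf l\rangle\,x_{\mathbf k-2\mathbf l}.$$
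For a sequence $y$ on $\mathbb N_0^r$, let $\|y\|_{\mathcal F^p}$ be the $L^p([-\pi,\pi]^r)$ norm of the function with Fourier series $\sum_{\mathbf k}y_{\mathbf k}e^{i\mathbf k\cdot\boldsymbol\theta}$. It is $+\infty$ if there is no such function.

### 3.3. Equivalence of Sobolev norms and spectral functionals

The next two theorems are our main results.

**Theorem 3.4.** *Let $1<p<\infty$ and $v\in A_p(\mu_{\mathbf D})$. For every $u\in L^1(\mu_{\mathbf d})$, with $x$ as in (3.2),*
$$\|\partial^{\mathbf n}u\|_{L^p(v\mu_{\mathbf D})}\sim\|Sx\|_{L^p(v\mu_{\mathbf D})}. \tag{3.4}$$
*In particular, either side is finite if and only if the other is. Conversely, if $v$ is a weight and (3.4) holds for all polynomials $u$, then $v\in A_p(\mu_{\mathbf D})$.*

**Theorem 3.5.** *Let $1<p<\infty$, $\boldsymbol\delta\in(0,\infty)^r$ and*
$$\sigma_i=\frac{\delta_i-1}{p}-\frac{D_i-1}{2}.$$
*If $\delta_i<pD_i$ for all $i$, then for every $u\in L^1(\mu_{\mathbf d})$,*
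$$\|\partial^{\mathbf n}u\|_{L^p(\mu_{\boldsymbol\delta})}\sim\|T_{\boldsymbol\sigma}x\|_{\mathcal F^p}. \tag{3.5}$$
*For $p=2$ this reads*
$$\|\partial^{\mathbf n}u\|^2_{L^2(\mu_{\boldsymbol\delta})}\sim\sum_{\mathbf k}(T_{\boldsymbol\sigma}x)_{\mathbf k}^2. \tag{3.6}$$
*If $\delta_i\ge pD_i$ for some $i$, then (3.5) fails even on polynomials.*

Summation over $\mathcal A$ gives the statement for the full spaces.

**Corollary 3.6.** *If $v_{\mathbf n}\in A_p(\mu_{\mathbf d+2\mathbf n})$ for every $\mathbf n\in\mathcal A$, then for all $u\in L^1(\mu_{\mathbf d})$,*
$$\|u\|_{W_p^{\mathcal A}(v)}\sim\sum_{\mathbf n\in\mathcal A}\|S_{\mathbf d+2\mathbf n}x^{(\mathbf n)}\|_{L^p(v_{\mathbf n}\mu_{\mathbf d+2\mathbf n})}.$$
*Each term whose measure is some $\mu_{\boldsymbol\delta}$ may be replaced by the right side of (3.5).*

Our criteria depend on the signs of the coefficients. This is unavoidable.

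**Proposition 3.7.** *Let $1<p<\infty$ and let $v$ be a weight. The following are equivalent:*

(i) *$\|\partial^{\mathbf n}u\|_{L^p(v\mu_{\mathbf D})}\sim\|\partial^{\mathbf n}\tilde u\|_{L^p(v\mu_{\mathbf D})}$ for all polynomials $u,\tilde u$ with $|u_{\mathbf k}|=|\tilde u_{\mathbf k}|$ for every $\mathbf k$;*

(ii) *$p=2$ and $v\sim1$ almost everywhere.*

**Remark 3.8.** We record some special cases.

(a) For $p=2$ and $\boldsymbol\delta=\mathbf D$ we have $\boldsymbol\sigma=\mathbf 0$. By (3.3), the series in (3.6) is then comparable to
$$\sum_{\mathbf k\ge\mathbf n}u_{\mathbf k}^2\prod_i(k_i+1)^{2n_i+\tau(d_i)},$$
where $\tau(1)=0$ and $\tau(d)=d-3$ for $d\ge2$. Summing over the three index sets of Section 3.1 recovers Theorem 3.3 of Alegría et al. (2024).

(b) Lebesgue measure corresponds to $\delta_i=2$. The unweighted classical, anisotropic and mixed Sobolev spaces are therefore covered for every $1<p<\infty$ if all $d_i\ge2$, and for $p>2$ in all dimensions.

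(c) Averages of non-negative functions over rectangles with respect to $\mu_{\mathbf D}$ are at most a constant times their Lebesgue averages in the angles. Hence Theorem 3.4 applies to non-product weights such as $|\theta_1-\theta_2|^\gamma$ with $-1<\gamma<p-1$.

## 4. Covariance kernels and sample paths

For a covariance kernel, $x_{\mathbf k}\ge0$. If also $\boldsymbol\delta\le\mathbf D$, there is no cancellation in (3.6), and the criterion measures how strongly the spectrum clusters.

For $\delta_i<D_i$, let $R_i(k,l)$ be symmetric, zero when $l-k$ is odd, and given otherwise by
$$R_i(k,l)=\frac{k+1}{(l+1)^{D_i}}\int_{l-k+1}^{2(l+1)}\tau^{D_i-\delta_i-2}\,d\tau,\qquad k\le l.$$
For $\delta_i=D_i$, let $R_i(k,l)=(k+1)^{1-D_i}\mathbb 1_{\{k=l\}}$.

Put $B_{\mathbf j}=\{\mathbf k:2^{j_i}\le k_i+1<2^{j_i+1}\text{ for all }i\}$. Let $Z_{\mathbf j}$ be the projection of $Z$ onto the tensor spherical harmonics with degrees in $\mathbf n+B_{\mathbf j}$.

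**Theorem 4.1.** *Let $Z$ be a centred isotropic Gaussian field on $\mathbb T^{\mathbf d}$ with kernel $K$, and let $x$ be the differentiated spectrum of $K$.*

(i) *If $0<\delta_i\le D_i$ for all $i$, then*
$$\|\partial^{\mathbf n}K\|^2_{L^2(\mu_{\boldsymbol\delta})}\sim\sum_{\mathbf k,\mathbf l}x_{\mathbf k}x_{\mathbf l}\prod_iR_i(k_i,l_i).$$

(ii) *If $0<\delta_i<D_i-1$ for all $i$ and $\mathbf s=\mathbf n-\boldsymbol\delta/4$, then $\partial^{\mathbf n}K\in L^2(\mu_{\boldsymbol\delta})$ if and only if*
$$\sum_{\mathbf j\in\mathbb N_0^r}\big(2^{\mathbf j\cdot\mathbf s}\|Z_{\mathbf j}\|_{L^2(\mathbb T^{\mathbf d})}\big)^4<\infty\quad\text{almost surely.}$$

For $\boldsymbol\delta=\mathbf D$, the two implications between kernel and field regularity in Alegría et al. (2026, Corollary 4.2) differ by half a derivative of the kernel. Part (ii) gives an exact equivalence once the weight exponents are lowered and the field is measured on a mixed Besov scale.

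## 5. Final remarks

The endpoints $p=1$ and $p=\infty$ are not treated, and we have not optimized the constants. The converse statements in Theorems 3.4 and 3.5 concern the functionals defined here; they do not exclude other descriptions for other weights.

The proof of Theorem 3.4 applies to every sequence of polynomial growth. Taking $\mathbf n=\mathbf 0$ and multiplying the spectrum by a symbol of polynomial growth therefore also describes potential spaces of real order.

## 6. Appendix

We write $\mu=\mu_{\mathbf D}$. In one-variable arguments we drop the index $i$ and put $\lambda=(D-1)/2$.

### 6.1. Orthogonal polynomials and weak derivatives

Let $P_k=C_k^\lambda/C_k^\lambda(1)$. Then $\int P_k^2\,d\mu=1/N_k$, where $N_0=1$ and, for $k\ge1$,
$$N_k=2\quad(D=1),\qquad N_k=(2k+D-1)\frac{(k+D-2)!}{k!\,(D-1)!}\quad(D\ge2).$$
In particular $N_k\sim(k+1)^{D-1}$. The classical formula for the Poisson kernel extends by analyticity to $z\in\mathbb D$:
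$$\Pi(z,\phi):=\sum_kN_kP_k(\cos\phi)z^k=\frac{1-z^2}{(1-ze^{i\phi})^{\lambda+1}(1-ze^{-i\phi})^{\lambda+1}}. \tag{6.1}$$
Let $P_{\mathbf k}$ and $N_{\mathbf k}$ denote the corresponding products. We say that $f\in L^1(\mu)$ *has coefficients* $x$ if $x_{\mathbf k}=N_{\mathbf k}\int fP_{\mathbf k}\,d\mu$ for all $\mathbf k$.

**Lemma 6.1.** *Let $u\in L^1(\mu_{\mathbf d})$ and $f\in L^1(\mu)$. Then $f=\partial^{\mathbf n}u$ if and only if $f$ has the coefficients (3.2).*

*Proof.* Let $|\mathbf n|=\sum_in_i$. For $g$ smooth on the closed cube and $\mathbf m\le\mathbf n$,
$$|\partial^{\mathbf n-\mathbf m}(gw_{\mathbf D})|\le c\|g\|_{C^{|\mathbf n|}}\,w_{\mathbf d+2\mathbf m}. \tag{6.2}$$
Hence $L(g)=(-1)^{|\mathbf n|}\int u\,\partial^{\mathbf n}(gw_{\mathbf D})\,d\mathbf t$ is continuous in the $C^{|\mathbf n|}$ norm.

We claim that $f=\partial^{\mathbf n}u$ if and only if
$$L(g)=\int fg\,w_{\mathbf D}\,d\mathbf t\quad\text{for all polynomials }g. \tag{6.3}$$
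If (6.3) holds, it extends by density to $g=\psi/w_{\mathbf D}$ for every test function $\psi$, so $f=\partial^{\mathbf n}u$.

For the other direction, take a smooth $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\chi_\varepsilon=\prod_i\chi((1-t_i^2)/\varepsilon)$. Then $|\partial^{\mathbf m}\chi_\varepsilon|\le c\prod_i(1-t_i^2)^{-m_i}$ uniformly in $0<\varepsilon<1$. By (6.2), $|\partial^{\mathbf n}(\chi_\varepsilon gw_{\mathbf D})|\le c_gw_{\mathbf d}$. Testing $f=\partial^{\mathbf n}u$ against $\chi_\varepsilon gw_{\mathbf D}$ and using dominated convergence gives (6.3).

By Rodrigues' formula, $\partial^{\mathbf n}(P_{\mathbf k}w_{\mathbf D})$ is a multiple of $C_{\mathbf k+\mathbf n}w_{\mathbf d}$. Thus $L(P_{\mathbf k})=\gamma_{\mathbf k}u_{\mathbf k+\mathbf n}$ with $\gamma_{\mathbf k}$ independent of $u$. To find $\gamma_{\mathbf k}$, apply (6.3) to $C_{\mathbf k+\mathbf n}$, whose derivative is $(\partial^{\mathbf n}C_{\mathbf k+\mathbf n})(\mathbf 1)P_{\mathbf k}$. We obtain $L(P_{\mathbf k})=x_{\mathbf k}\int P_{\mathbf k}^2w_{\mathbf D}\,d\mathbf t$ for every $u$. So (6.3) says exactly that $f$ has coefficients $x$. $\square$

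### 6.2. Estimates in the disc

For $\theta,\phi\in[0,\pi]$ and $z\in\Gamma_\theta$, put
$$h=1-|z|,\qquad s=\sin\theta,\qquad\varrho=h+|\theta-\phi|.$$
The triangle inequality gives $|z-e^{i\alpha}|\sim h+|e^{i\theta}-e^{i\alpha}|$ for all real $\alpha$. Therefore
$$|1-ze^{-i\phi}|\sim\varrho,\qquad|1-ze^{i\phi}|\sim\varrho+s,\qquad|1-z^2|\sim h+s. \tag{6.4}$$
The ball of $[0,\pi]$ with centre $\theta$ and radius $a\le5$ has $\mu$-measure comparable to
$$V(\theta,a):=a(a+\sin\theta)^{2\lambda}.$$
In particular, $\mu$ is doubling. The same estimate holds for every $\mu_\delta$, with exponent $\delta-1$.

Let $J(z)=\{\theta\in[0,\pi]:z\in\Gamma_\theta\cup\Gamma_{-\theta}\}$. This set lies between the balls of radii $h$ and $5h$ centred at $|\arg z|$. Hence $\mu(J(z))\sim h|1-z^2|^{2\lambda}$. By Tonelli's theorem, for measurable $\Phi\ge0$ on $\mathbb D^r$,
$$\int\!\!\int_{\Gamma(\boldsymbol\theta)}\Phi\prod_i\Big(\frac{h_i}{|1-z_i^2|}\Big)^{D_i-1}dA\,d\mu(\boldsymbol\theta)\sim\int_{\mathbb D^r}\Phi\prod_ih_i^{D_i}\,dA. \tag{6.5}$$

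**Lemma 6.2.** *Let $\pi_{\mathbf k}$ be either $\langle\mathbf k\rangle^2N_{\mathbf k}$ or $\langle\mathbf k\rangle^{\mathbf D+\mathbf 1}$. If $F=\sum F_{\mathbf k}\mathbf z^{\mathbf k}$ is holomorphic on $\mathbb D^r$ and $G=\sum G_{\mathbf k}\mathbf z^{\mathbf k}$ is a polynomial, then*
$$\Big|\sum_{\mathbf k}\frac{F_{\mathbf k}\overline{G_{\mathbf k}}}{\pi_{\mathbf k}}\Big|\le c\int_{\mathbb D^r}|FG|\prod_ih_i^{D_i}\,dA.$$

*Proof.* Start with one variable, and set aside the first choice of $\pi_k$ when $D=1$. In all other cases $\pi_k=c\prod_{m=1}^{D+1}(k+a_m)$ with all $a_m>0$. Hence
$$\frac1{\pi_k}=\int_0^\infty e^{-k\tau}g(\tau)\,d\tau,$$
where $g$ is a multiple of the convolution on $(0,\infty)$ of the functions $e^{-a_m\tau}$. This $g$ is integrable and $0\le g(\tau)\le c\tau^D$.

The substitution $|z|^2=e^{-\tau}$ yields a finite rotation-invariant measure $\nu$ on $\mathbb D$ with $\int|z|^{2k}d\nu=1/\pi_k$. Its density on $|z|>1/2$ is at most $ch^D$. In the case set aside, use the measure for $2(k+1)^2$ and add mass $1/2$ at the origin.

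Applying the sub-mean value inequality on $|z|\le1/2$, we get $\int|\Phi|\,d\nu\le c\int|\Phi|h^DdA$ for every holomorphic $\Phi$. In $r$ variables, integrating first over the angles bounds the left side of the lemma by $\int|FG|\,d(\nu_1\otimes\dots\otimes\nu_r)$. Now apply the one-variable inequality to $FG$ in each variable. $\square$

Define
$$Q(z,\phi)=\partial_z\big(z\Pi(z,\phi)\big),\qquad H(z)=h^{\lambda+1}|1-z^2|^{-\lambda},\qquad\mathcal K=HQ.$$
If $f\in L^1(\mu)$ has coefficients $x$, then (6.1) gives
$$F_x(\mathbf z)\prod_iH_i(z_i)=\int\prod_i\mathcal K_i(z_i,\phi_i)\,f(\boldsymbol\phi)\,d\mu(\boldsymbol\phi). \tag{6.6}$$
Moreover, $Sx(\boldsymbol\theta)$ is the norm of (6.6) in $L^2(\Gamma(\boldsymbol\theta),\prod_ih_i^{-2}dA)$.

**Lemma 6.3.** (α) *For $\zeta\in\Gamma_0$, $\theta,\phi\in[0,\pi]$ and $\mathcal K=\mathcal K(\zeta e^{i\theta},\phi)$,*
$$|\mathcal K|\le\frac{ch}{\varrho\,V(\theta,\varrho)},\qquad|\partial_\theta\mathcal K|+|\partial_\phi\mathcal K|\le\frac{c}{\varrho\,V(\theta,\varrho)}. \tag{6.7}$$

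(β) *If $z=(1-h)e^{i\phi}$ and $0<h\le1/(8D)$, then $|\mathcal K(z,\phi)|\ge c/V(\phi,h)$.*

*Proof.* (α) Write $\Pi=(1-z^2)B$. By (6.4), a derivative of $B$ of order $m$ in $(z,\phi)$ is bounded by $c\varrho^{-\lambda-1-m}(\varrho+s)^{-\lambda-1}$. We have
$$Q=(1-3z^2)B+z(1-z^2)\partial_zB,\qquad|1-z^2|\le c(\varrho+s).$$
It follows that
$$|Q|+\varrho|\partial_zQ|+\varrho|\partial_\phi Q|\le c\varrho^{-\lambda-2}(\varrho+s)^{-\lambda}.$$
Since $h\le\varrho$, we also have
$$H\sim h\Big(\frac h{h+s}\Big)^\lambda\le h\Big(\frac\varrho{\varrho+s}\Big)^\lambda,\qquad|\partial_\theta H|\le\frac{cH}{h}.$$
Multiplying these bounds gives (6.7).

(β) Put $w=1-(1-h)e^{2i\phi}$, so that $\operatorname{Re}w\ge h$ and $1-z^2=h+w-hw$. Logarithmic differentiation of (6.1) gives
$$\frac Q\Pi=(\lambda+1)\Big(\frac1h+\frac1w\Big)-\frac2{1-z^2}+1-2\lambda.$$
Because $|1-z^2|\ge h$ and $|h+w|\ge|w|$, replacing $2/(1-z^2)$ by $2/(h+w)$ causes an error of modulus at most $2$.

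The real part of $2/(h+w)$ is at most $1/h$, and also at most $4\operatorname{Re}(1/w)$. It is therefore at most $3/(4h)+\operatorname{Re}(1/w)$. Consequently
$$\operatorname{Re}\frac Q\Pi\ge\frac1{4h}-D\ge\frac1{8h}.$$
Finally, $H|\Pi|\sim(h+\sin\phi)^{-2\lambda}$ by (6.4). $\square$

### 6.3. Proof of Theorem 3.4

We use the weighted vector-valued Calderón–Zygmund theorem (Rubio de Francia et al., 1986; see Lorist, 2021, for doubling spaces), in the following form.

Let $\mu$ be a doubling measure on an interval or a circle, and let $X,Y$ be Hilbert spaces. Let $U:L^2(\mu;X)\to L^2(\mu;Y)$ be bounded, and given off the support of its argument by an operator-valued kernel. Write $\Delta$ for the distance between the two variables of the kernel, and $V$ for the measure of a ball of radius $\Delta$ about one of them. Suppose that the kernel has norm at most $c/V$, and changes by at most $c(\varepsilon/\Delta)^{1/2}/V$ when either variable moves by $\varepsilon\le\Delta/2$. Then $U$ is bounded from $L^p(v\mu;X)$ to $L^p(v\mu;Y)$ for $1<p<\infty$ and $v\in A_p(\mu)$. The bound is uniform over weights with bounded $A_p$ constant.

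*Step 1: the upper bound.* Let $v\in A_p(\mu)$. By Hölder's inequality, $L^p(v\mu)\subset L^1(\mu)$. We show that
$$\|Sx\|_{L^p(v\mu)}\le c\|f\|_{L^p(v\mu)}\quad\text{whenever $f$ has coefficients $x$.} \tag{6.8}$$

First let $r=1$, and let $f$ take values in a complex Hilbert space $X$. Put $Y=L^2(\Gamma_0\times\{\pm\},h^{-2}dA;X)$ and
$$Uf(\theta)(\zeta,\pm)=\int\mathcal K(\zeta e^{\pm i\theta},\phi)f(\phi)\,d\mu(\phi).$$
Then $\|Uf(\theta)\|_Y\sim Sx(\theta)$. By (6.5) and Parseval's identity,
$$\|Uf\|^2_{L^2(\mu;Y)}\sim\int\|F_x\|_X^2\,h^DdA\sim\sum_k(k+1)^{1-D}\|x_k\|_X^2\sim\|f\|^2_{L^2(\mu;X)}.$$

Since $\mathcal K(\bar z,\phi)=\overline{\mathcal K(z,\phi)}$, the bounds (6.7) hold for both signs. The circle $|\zeta|=1-h$ meets $\Gamma_0$ in an arc of length at most $ch$. So the kernel of $U$ has norm at most
$$\frac c{V(\theta,\Delta)}\left(\int_0^1\frac{h^2}{(h+\Delta)^2}\frac{dh}h\right)^{1/2}$$
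as far as the factor $h/\varrho$ alone is concerned. For $h>\Delta$ we use in addition that $V(\theta,h+\Delta)\ge(1+h/\Delta)V(\theta,\Delta)$, an inequality valid for all $h$. The norm is therefore at most
$$\frac c{V(\theta,\Delta)}\left(\int_0^\infty\frac{h^2\Delta^2}{(h+\Delta)^4}\frac{dh}h\right)^{1/2}\le\frac c{V(\theta,\Delta)}.$$

Now move either variable by $\varepsilon\le\Delta/2$. By (6.7) and doubling, the scalar kernel changes by at most $c\min(h,\varepsilon)/((h+\Delta)V(\theta,\Delta))$. The norm of the change is thus at most
$$\frac c{V(\theta,\Delta)}\left(\int_0^\infty\frac{h\varepsilon}{(h+\Delta)^2}\frac{dh}h\right)^{1/2}=\frac{c\,(\varepsilon/\Delta)^{1/2}}{V(\theta,\Delta)}.$$

The quoted theorem gives (6.8) for bounded $f$. A general $f$ is a limit of bounded functions in $L^p(v\mu)$, hence in $L^1(\mu)$. Their generating functions converge pointwise, and Fatou's lemma gives (6.8).

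For $r>1$, apply Lebesgue's differentiation theorem to (3.1), with one side of $R$ fixed and having rational endpoints. This shows that almost every one-variable section of $v$ belongs to $A_p(\mu_{D_i})$, with a uniform constant. Apply the Hilbert-valued estimate successively in the $r$ variables and use Fubini's theorem. By (6.6), the resulting function has pointwise norm comparable to $Sx$. This proves (6.8).

*Step 2: the lower bound.* Let $x$ be a real sequence of polynomial growth with $Sx\in L^p(v\mu)$. Let $g$ be a real polynomial with coefficients $y$. Lemma 6.2, (6.5) and the Cauchy–Schwarz inequality give
$$\Big|\sum_{\mathbf k}\frac{x_{\mathbf k}y_{\mathbf k}}{N_{\mathbf k}}\Big|\le c\int Sx\,Sy\,d\mu\le c\|Sx\|_{L^p(v\mu)}\|g\|_{L^{p'}(v^{1-p'}\mu)}.$$
The last step uses Hölder's inequality and (6.8) for $v^{1-p'}\in A_{p'}(\mu)$.

By duality there is $f\in L^p(v\mu)$, of norm at most $c\|Sx\|_{L^p(v\mu)}$, such that $\int fg\,d\mu=\sum x_{\mathbf k}y_{\mathbf k}/N_{\mathbf k}$ for all such $g$. Taking $g=P_{\mathbf k}$ shows that $f$ has coefficients $x$. Steps 1 and 2, together with Lemma 6.1, prove (3.4).

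*Step 3: necessity.* Every polynomial is $\partial^{\mathbf n}u$ for a polynomial $u$, so the hypothesis gives (6.8) for polynomials. Approximation in $L^p((1+v)\mu)$ and Fatou's lemma extend it to bounded $f$.

Fix $\varepsilon>0$ with $(1+\varepsilon)^r\le3/2$, and a small $\eta\in(0,1/4]$. To an interval $I\subset[0,\pi]$ with centre $\phi_I$, attach the point
$$z_I=\begin{cases}(1-|I|/\eta)e^{i\phi_I},&|I|/\eta\le1/(8D),\\0,&\text{otherwise.}\end{cases}$$
If $\eta$ is small enough, Lemma 6.3 and the identity $\mathcal K(0,\cdot)=1$ give
$$|\mathcal K(z_I,\phi_I)|\ge\frac c{\mu(I)},\qquad\Big|\frac{\mathcal K(z_I,\phi)}{\mathcal K(z_I,\phi_I)}-1\Big|\le\varepsilon\quad(\phi\in I). \tag{6.9}$$
The disc with centre $z_I$ and radius $(1-|z_I|)/4$ lies in $\Gamma_\theta$ for every $\theta\in I$. On this disc, $H\sim H(z_I)$.

Let $R=\prod_iI_i$, and let $f\ge0$ be bounded and supported in $R$. The product of the $r$ ratios in (6.9) has real part at least $1/2$. The sub-mean value inequality on the product of the discs, followed by (6.6), yields
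$$Sx(\boldsymbol\theta)\ge c\,|F_x(z_{I_1},\dots,z_{I_r})|\prod_iH_i(z_{I_i})\ge\frac c{\mu(R)}\int_Rf\,d\mu,\qquad\boldsymbol\theta\in R.$$

Take $f=(v+a)^{1-p'}\mathbb 1_R$ with $a>0$. Then $f^pv\le f$, so (6.8) gives
$$\Big(\frac1{\mu(R)}\int_Rf\,d\mu\Big)^p\int_Rv\,d\mu\le c\int_Rf\,d\mu.$$
Divide by $\int_Rf\,d\mu$ and let $a\downarrow0$ to obtain (3.1). $\square$

### 6.4. Proof of Theorem 3.5

We need the polydisc form of the classical area theorem for Hardy–Sobolev spaces (compare Ahern and Bruna, 1988). It follows from the same argument.

**Lemma 6.4.** *Let $G=\sum_{\mathbf k}\langle\mathbf k\rangle^{(\mathbf D+\mathbf 1)/2}y_{\mathbf k}\mathbf z^{\mathbf k}$ be holomorphic on $\mathbb D^r$, and put*
$$\mathcal SG(\boldsymbol\theta)^2=\int_{\Gamma_{\theta_1}\times\dots\times\Gamma_{\theta_r}}|G|^2\prod_ih_i^{D_i-1}dA.$$
*Then $\|\mathcal SG\|_{L^p([-\pi,\pi]^r)}\sim\|y\|_{\mathcal F^p}$.*

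*Proof.* For $\beta>0$, let $\Psi_\beta(\zeta)=\sum_{k\ge0}(k+1)^\beta\zeta^k$. Lipschitz's summation formula
$$\sum_{k\ge1}k^\beta e^{-kw}=\Gamma(\beta+1)\sum_{m\in\mathbb Z}(w+2\pi im)^{-\beta-1},\qquad\operatorname{Re}w>0,$$
gives $|\Psi_\beta(\zeta)|\le c|1-\zeta|^{-\beta-1}$ on $\mathbb D$. Also $\zeta\Psi_\beta'=\Psi_{\beta+1}-\Psi_\beta$.

Take $\beta=(D+1)/2\ge1$. The kernel $h^\beta\Psi_\beta(\zeta e^{i(\theta-\phi)})$ then satisfies (6.7) on the circle, with arc distance and $V(\theta,a)=a$. The associated operator is bounded on $L^2$ by Parseval's identity. The argument of Step 1 gives $\|\mathcal SG_g\|_q\le c\|g\|_q$ for $1<q<\infty$, where
$$G_g=\sum_{\mathbf k\ge\mathbf 0}\langle\mathbf k\rangle^{(\mathbf D+\mathbf 1)/2}\hat g(\mathbf k)\mathbf z^{\mathbf k}.$$
This proves one inequality.

For the other, let $g$ be any trigonometric polynomial. Lemma 6.2 with its second choice of $\pi_{\mathbf k}$, Tonelli's theorem and the Cauchy–Schwarz inequality give
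$$\Big|\sum_{\mathbf k\ge\mathbf 0}y_{\mathbf k}\overline{\hat g(\mathbf k)}\Big|\le c\int\mathcal SG\;\mathcal SG_g\,d\boldsymbol\theta\le c\|\mathcal SG\|_p\|g\|_{p'}.$$
Duality finishes the proof. $\square$

*Proof of Theorem 3.5.* The density $d\mu_{\boldsymbol\delta}/d\mu$ is a multiple of $\prod_i(\sin\theta_i)^{\delta_i-D_i}$. By the ball estimates of Section 6.2, it belongs to $A_p(\mu)$ when $0<\delta_i<pD_i$ for all $i$. In view of Theorem 3.4, it remains to evaluate $\|Sx\|_{L^p(\mu_{\boldsymbol\delta})}$.

We move the weight inside the area integral by shrinking the sets $J(z)$, a device from Frazier and Jawerth (1990). Put $\alpha=|\arg z|$. Choose measurably an interval $E(z)$ with rational endpoints and length at least $h/4$. We take it inside $(\alpha+h/2,\alpha+h)$ if $\alpha\le\pi/2$, and inside $(\alpha-h,\alpha-h/2)$ otherwise. Then
$$E(z)\subset J(z),\qquad\sin\theta\sim|1-z^2|\quad\text{for }\theta\in E(z). \tag{6.10}$$
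Let $E(\mathbf z)$ and $J(\mathbf z)$ be the product sets. For every $\boldsymbol\gamma\in(0,\infty)^r$ and every measurable $\Phi\ge0$,
$$\Big\|\Big(\int\Phi(\mathbf z)\mathbb 1_{J(\mathbf z)}\,dA\Big)^{1/2}\Big\|_{L^p(\mu_{\boldsymbol\gamma})}\sim\Big\|\Big(\int\Phi(\mathbf z)\mathbb 1_{E(\mathbf z)}\,dA\Big)^{1/2}\Big\|_{L^p(\mu_{\boldsymbol\gamma})}. \tag{6.11}$$
Indeed, doubling gives $\mathbb 1_{J(\mathbf z)}\le c(M_1\cdots M_r\mathbb 1_{E(\mathbf z)})^2$, where $M_i$ is the maximal operator of $\mu_{\gamma_i}$ in the $i$th variable. Group the points $\mathbf z$ according to the countably many values of $E(\mathbf z)$. Then use the Fefferman–Stein theorem, which states that the maximal operator of a doubling measure is bounded on $L^p(\ell^2)$ for $1<p<\infty$ (Grafakos et al., 2009). The reverse inequality is immediate.

Apply (6.11) with $\boldsymbol\gamma=\boldsymbol\delta$ to the integrand defining $Sx$. Next use (6.10) to replace each factor $(\sin\theta_i)^{(\delta_i-1)/p}$ by $|1-z_i^2|^{(\delta_i-1)/p}$. Then apply (6.11) again with $\boldsymbol\gamma=\mathbf 1$. Splitting $\Gamma(\boldsymbol\theta)$ according to the $2^r$ choices of sign, we obtain
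$$\|Sx\|_{L^p(\mu_{\boldsymbol\delta})}\sim\|\mathcal SG\|_{L^p([-\pi,\pi]^r)},\qquad G(\mathbf z)=F_x(\mathbf z)\prod_i(1-z_i^2)^{\sigma_i}.$$
By the binomial series, $G$ has Taylor coefficients $\langle\mathbf k\rangle^{(\mathbf D+\mathbf 1)/2}(T_{\boldsymbol\sigma}x)_{\mathbf k}$. Lemma 6.4 gives (3.5), and Parseval's identity gives (3.6).

Finally, suppose (3.5) holds on polynomials. Since $(T_{\boldsymbol\sigma}x)_{\mathbf 0}=x_{\mathbf 0}$, we get $|\int f\,d\mu|\le c\|f\|_{L^p(\mu_{\boldsymbol\delta})}$ for all polynomials $f$, and by approximation for all bounded $f$. Hence $d\mu/d\mu_{\boldsymbol\delta}\in L^{p'}(\mu_{\boldsymbol\delta})$. This means that $(D_i-\delta_i)p'+\delta_i>0$, that is, $\delta_i<pD_i$, for every $i$. $\square$

### 6.5. Proof of Proposition 3.7

Orthogonality shows that (ii) implies (i). Assume (i), and put
$$e_{\mathbf k}=N_{\mathbf k}^{1/2}P_{\mathbf k},\qquad\varphi_{\mathbf k}=e_{\mathbf k}\prod_i(\sin\theta_i)^{\lambda_i},\qquad d\omega=v\prod_i(\sin\theta_i)^{-p\lambda_i}d\mu.$$
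By Szegő (1975, Theorems 7.32.2 and 8.21.8), the $\varphi_{\mathbf k}$ are uniformly bounded. In one variable, $\varphi_k(\theta)=\kappa\cos((k+\lambda)\theta-\lambda\pi/2)+o(1)$ locally uniformly on $(0,\pi)$, with $\kappa>0$. Hence, for $q\ge1$ and $g\in L^1(d\boldsymbol\theta)$,
$$\int g|\varphi_{\mathbf k}|^qd\boldsymbol\theta\longrightarrow\kappa_q\int g\,d\boldsymbol\theta\quad\text{as }\min_ik_i\to\infty, \tag{6.12}$$
with $\kappa_q>0$. This holds first for indicators of rectangles, and then in general by density.

Averaging (i) over signs and using Khintchine's inequality gives, for finite sums,
$$\Big\|\sum a_{\mathbf k}e_{\mathbf k}\Big\|_{L^p(v\mu)}\sim\Big\|\Big(\sum a_{\mathbf k}^2\varphi_{\mathbf k}^2\Big)^{1/2}\Big\|_{L^p(\omega)}. \tag{6.13}$$
Apply this to $f_m=g\,e_{(m,\dots,m)}$, where $g\ne0$ is a fixed polynomial in $\mathbf t$. Its coefficients $a_{\mathbf k}$ vanish unless $|k_i-m|\le\deg g$ for all $i$. By (6.12), $\sum a_{\mathbf k}^2\to c\|g\|^2_{L^2(d\boldsymbol\theta)}$.

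First take $g=\prod_i(1-t_i^2)^{D_i}$. Then the $f_m$ are uniformly bounded, while $\max|a_{\mathbf k}|$ stays away from zero. Keep only the largest term on the right of (6.13). By (6.12), the $\omega$-measures of the compact subsets of the open cube are uniformly bounded. Thus $\omega$ is finite.

Now let $g$ be arbitrary. The right side of (6.13) is at most $c\|a\|_{\ell^2}$. For large $m$ it is also at least $c\|a\|_{\ell^2}$, with $c$ independent of $g$. This follows from (6.12) with $q=1$ and the inequality
$$\Big(\sum a_{\mathbf k}^2\varphi_{\mathbf k}^2\Big)^{1/2}\ge\|a\|_{\ell^2}^{-1}\sum a_{\mathbf k}^2|\varphi_{\mathbf k}|.$$
Letting $m\to\infty$, we obtain $\|g\|_{L^p(\omega)}\sim\|g\|_{L^2(d\boldsymbol\theta)}$ for all polynomials. By approximation, $\omega(E)\sim|E|^{p/2}$ for all measurable $E\subset[0,\pi]^r$.

Partitioning the cube into $M$ sets of equal volume gives $M^{1-p/2}\sim1$, so $p=2$. Then $\omega$ is a multiple of $v\,d\boldsymbol\theta$, and $v\sim1$. $\square$

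### 6.6. Proof of Theorem 4.1

(i) Put $\alpha_i=-\sigma_i=(D_i-\delta_i)/2\ge0$. For $\alpha>0$ we have $(-1)^j\binom{-\alpha}{j}\sim(j+1)^{\alpha-1}$. All terms in (3.6) are non-negative, so we may expand the squares and interchange the sums. The coefficient of $x_{\mathbf k}x_{\mathbf l}$ is a product of one-variable factors.

For $\alpha=0$ the factor is $R(k,l)$. For $\alpha>0$ it vanishes when $l-k$ is odd. Otherwise let $k\le l$, $L=l+1$ and $\Delta=l-k+1$. The factor is then comparable to
$$(k+1)L\sum_{j\ge1}(L+j)^{-D-1}j^{\alpha-1}(j+\Delta)^{\alpha-1}.$$
Split the sum at $\Delta$ and $L$, and recall that $2\alpha<D$. The sum is comparable to
$$L^{-D-1}\Big(\Delta^{2\alpha-1}+\sum_{\Delta<j\le L}j^{2\alpha-2}+L^{2\alpha-1}\Big)\sim L^{-D-1}\int_\Delta^{2L}\tau^{2\alpha-2}d\tau.$$
So the factor is comparable to $R(k,l)$, which proves (i).

(ii) Now $R(k,l)\sim(k+1)(l+1)^{-\delta-1}$ for $k\le l$ of equal parity. For $k\in B_j$ and $l\in B_{j'}$, this gives
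$$R(k,l)\le c\,2^{-(j+j')\delta/2}\,2^{-|j-j'|}.$$
The reverse bound holds when $j=j'$ and the parities agree. Use Young's inequality for the upper estimate, and the Cauchy–Schwarz inequality over the $2^r$ parity classes for the lower one. Part (i) becomes
$$\|\partial^{\mathbf n}K\|^2_{L^2(\mu_{\boldsymbol\delta})}\sim\sum_{\mathbf j}2^{-\mathbf j\cdot\boldsymbol\delta}\Big(\sum_{\mathbf k\in B_{\mathbf j}}x_{\mathbf k}\Big)^2\sim\sum_{\mathbf j}2^{4\mathbf j\cdot\mathbf s}\big(\mathbb E\|Z_{\mathbf j}\|_2^2\big)^2. \tag{6.14}$$
The second step uses (3.3) and the addition formula, by which $\mathbb E\|Z_{\mathbf j}\|_2^2=|\mathbb T^{\mathbf d}|\sum_{\mathbf k\in\mathbf n+B_{\mathbf j}}b_{\mathbf k}C_{\mathbf k}(\mathbf 1)$.

Put $\xi_{\mathbf j}=2^{4\mathbf j\cdot\mathbf s}\|Z_{\mathbf j}\|_2^4$. The variable $\|Z_{\mathbf j}\|_2^2$ is a sum of squares of centred Gaussian variables. By the inequalities of Minkowski and Jensen, both $\mathbb E\xi_{\mathbf j}$ and $(\mathbb E\xi_{\mathbf j}^2)^{1/2}$ are comparable to the $\mathbf j$th term of (6.14). If (6.14) is finite, then $\sum\xi_{\mathbf j}<\infty$ almost surely.

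Conversely, every finite partial sum $\Sigma$ of the $\xi_{\mathbf j}$ satisfies $(\mathbb E\Sigma^2)^{1/2}\le c\,\mathbb E\Sigma$. The Paley–Zygmund inequality gives $\mathbb P(\Sigma\ge\mathbb E\Sigma/2)\ge c$. If (6.14) is infinite, then $\sum\xi_{\mathbf j}$ therefore diverges with positive probability. $\square$

## References

- Ahern, P. and Bruna, J.: 1988, Maximal and area integral characterizations of Hardy–Sobolev spaces in the unit ball of $\mathbb C^n$, *Rev. Mat. Iberoamericana* **4**.
- Alegría, A., Cleanthous, G. and Georgiadis, A. G.: 2026, Karhunen–Loève expansion and regularity of isotropic random fields on the product of spheres, arXiv:2612.27402.
- Alegría, A., Cleanthous, G., Georgiadis, A. G., Porcu, E. and White, P. A.: 2024, Gaussian random fields on the product of spheres: Theory and applications, *Electron. J. Stat.* **18**.
- Askey, R. and Wainger, S.: 1966, A transplantation theorem between ultraspherical series, *Illinois J. Math.* **10**.
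- Ciaurri, Ó., Nowak, A. and Stempak, K.: 2007, Jacobi transplantation revisited, *Math. Z.* **257**.
- Cleanthous, G., Georgiadis, A. G., Lang, A. and Porcu, E.: 2020, Regularity, continuity and approximation of isotropic Gaussian random fields on compact two-point homogeneous spaces, *Stochastic Process. Appl.* **130**.
- Frazier, M. and Jawerth, B.: 1990, A discrete transform and decompositions of distribution spaces, *J. Funct. Anal.* **93**.
- Garrigós, G. and Seeger, A.: 2008, Characterizations of Hankel multipliers, *Math. Ann.* **342**.
- Gasper, G. and Trebels, W.: 1979, Multipliers and Parseval type formulas for Jacobi series, *Proc. Sympos. Pure Math.* **35**.
- Grafakos, L., Liu, L. and Yang, D.: 2009, Vector-valued singular integrals and maximal functions on spaces of homogeneous type, *Math. Scand.* **104**.
- Guella, J., Menegatto, V. and Peron, A.: 2016, An extension of a theorem of Schoenberg to products of spheres, *Banach J. Math. Anal.* **10**.
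- Ivanov, K., Petrushev, P. and Xu, Y.: 2012, Decomposition of spaces of distributions induced by tensor product bases, *J. Funct. Anal.* **263**.
- Lang, A. and Schwab, C.: 2015, Isotropic Gaussian random fields on the sphere: Regularity, fast simulation and stochastic partial differential equations, *Ann. Appl. Probab.* **25**.
- Lorist, E.: 2021, On pointwise $\ell^r$-sparse domination in a space of homogeneous type, *J. Geom. Anal.* **31**.
- Muckenhoupt, B.: 1986, Transplantation theorems and multiplier theorems for Jacobi series, *Mem. Amer. Math. Soc.* **64**(356).
- Muckenhoupt, B. and Stein, E. M.: 1965, Classical expansions and their relation to conjugate harmonic functions, *Trans. Amer. Math. Soc.* **118**.
- Nehari, Z.: 1956, On the singularities of Legendre expansions, *J. Rational Mech. Anal.* **5**.
- Nowak, A. and Sjögren, P.: 2012, Calderón–Zygmund operators related to Jacobi expansions, *J. Fourier Anal. Appl.* **18**.
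- Rubio de Francia, J. L., Ruiz, F. J. and Torrea, J. L.: 1986, Calderón–Zygmund theory for operator-valued kernels, *Adv. Math.* **62**.
- Szegő, G.: 1954, On the singularities of zonal harmonic expansions, *J. Rational Mech. Anal.* **3**.
- Szegő, G.: 1975, *Orthogonal Polynomials*, fourth edn, American Mathematical Society.
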